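\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\bf Markov-Modulated Multi-Product $(s,S)$ Inventory Systems with
Repeated Calls Have No Computable Traffic Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $(s,S)$ inventory system with several products, instantaneous
replenishment, one reliable exponential server and a retrial orbit. Its service
and retrial rates may depend on both the product and the state of a finite
Markovian environment. We prove that the stability of this system is undecidable
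for 23 products and strictly positive rational rates, and that the difficulty
persists over an arbitrarily wide range of loads. Given a two-counter machine and
an integer $\Lambda\ge1$, we construct a system that, for every common demand rate
in $[1,\Lambda]$, is positive recurrent if the machine halts and transient
otherwise. The number of environment states depends on the machine and on
$\Lambda$. Consequently, no algorithm computes a traffic intensity for this class,
even to within a constant factor. In contrast, a closed-form traffic intensity
decides every noncritical case when either the retrial rates or the service rates
are the same for all products.
\end{abstract}

\section{Introduction}

The $(s,S)$ policy of Arrow, Harris and Marschak \cite{AHM} restores an inventory
to the level $S$ whenever it falls to $s$. If filling a demand takes time, then
demands compete for a server, and no steady-state cost can be discussed until the
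system is known to be stable. In retrial inventory models, such as those of
Artalejo, Krishnamoorthy and Lopez-Herrero \cite{AKL} and Ushakumari \cite{Ush},
a blocked demand joins an orbit and tries again later. External fluctuations are
commonly represented by a Markovian environment that modulates the rates,
following Yechiali and Naor \cite{YN} and Neuts \cite{Neuts}.

With one product, these features lead to a level-dependent quasi-birth-and-death
process whose stability is governed by a limiting average drift. We refer to
Cordeiro, Kharoufeh and Oxley \cite{CKO}, and to Lo and Wade \cite{LW} for the
case of zero drift. Cordeiro, Chen, Larrain-Hubach and Abramson \cite{CCLA} apply
this approach to a Markov-modulated $(s,S)$ retrial system. Their aim is a
traffic intensity whose form does not depend on the number of environment states,
and they name multi-product systems as candidates for the same treatment. The
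proposal is plausible, since multiclass retrial queues without modulation are
stable under the usual load condition (Morozov and Phung-Duc \cite{MP}).

In this paper we show that no method can carry out the proposal in general.
Theorem~\ref{thm:main} reduces the halting problem to the stability of a
23-product system. The reduction is valid simultaneously for all demand rates in
an interval $[1,\Lambda]$, where $\Lambda$ is prescribed. It therefore also rules
out any computable pair of sufficient and necessary load conditions that are a
constant factor apart (Corollary~\ref{cor:main}). Theorem~\ref{thm:closed} shows
that the proposal does succeed, away from the critical load, if either the
retrial rates or the service rates do not depend on the product.

The closest earlier results are those of Gamarnik \cite{Gam} and Gamarnik and
Katz \cite{GK}. The former concerns a single server under generalized priority
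policies, which are allowed to idle. The latter concerns networks with buffer
priorities, deterministic interarrival and service times, finite buffers and
some zero service times. In both, the computation is carried out with the help of
a scheduling policy that tests buffers for emptiness. The present model has no
routing, priorities or tests, and all of its clocks are exponential with positive
rates. The computation is performed by an exogenous environment that never
observes the system. To our knowledge, neither undecidability nor inapproximability
of the traffic intensity has been shown before for a retrial queue.

The main tool is Theorem~\ref{thm:real}, which realizes a large family of
polynomial throughput functions exactly, on a slice of the simplex, by a choice
of environment. It lets us embed any rational homogeneous polynomial vector field
in the fluid dynamics, up to a time change and a radial term. Stability of such
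fields was recently shown to be undecidable by Korda \cite{Korda} and by
Shevchenko, Liu and Liu \cite{SLL}. That fact alone does not suffice here, because
random fluctuations may remove the process from an unstable trajectory. We need an
open set of trajectories that escape quickly enough to survive the noise, and we
prove a version with this property.

Section~\ref{sec:field} states the result on vector fields, whose proof is
deferred to the Appendix. Section~\ref{sec:model} describes the model and relates
it to a differential equation. Section~\ref{sec:real} constructs the environments,
and Section~\ref{sec:stab} contains the stability theorems.

\section{Counter Machines and Homogeneous Vector Fields}\label{sec:field}

A two-counter machine $\cM$ is a finite deterministic program that increments,
decrements and tests for zero two nonnegative integer counters. It is undecidable
whether such a machine halts when started with both counters at zero (Minsky
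\cite{Minsky}).

Let $\|\cdot\|$ denote the Euclidean norm and $\Sb$ the unit sphere of $\Rb^{19}$.
For a homogeneous polynomial map $P:\Rb^{19}\to\Rb^{19}$, write
\[P(\omega)=W(\omega)+g(\omega)\,\omega,\qquad \omega\in\Sb,\]
where $W$ is tangent to $\Sb$ and $g$ is scalar. Let $\phi_\tau$ be the flow of
$W$ on $\Sb$.

\begin{lemma}\label{lem:field}
From $\cM$ one can compute an integer $L\ge1$ and a homogeneous polynomial map
$P$, of some degree $\kappa\ge1$ and with rational coefficients, such that
$\|D\phi_\tau\|\le e^{L|\tau|}$ for all $\tau$ and the following hold.
\begin{enumerate}
\item[(a)] If $\cM$ halts, there is a smooth positive function $V$ on
$\Rb^{19}\setminus\{0\}$, homogeneous of degree one, with
$\nabla V\cdot P\le-1$ on $\Sb$.
\item[(b)] If $\cM$ does not halt, there is a nonempty open set $O\subset\Sb$
such that $g(\phi_\tau(\omega))\ge12L$ for all $\omega\in O$ and $\tau\ge0$.
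\end{enumerate}
\end{lemma}
\begin{proof}The proof is given in the Appendix.\end{proof}

\section{Model Description}\label{sec:model}

There are $d$ products and one server, which has no waiting room. The environment
$Z(t)$ is an irreducible finite Markov chain with generator $Q=[q_{zz'}]$ and
stationary vector $(p_z)$. While $Z(t)=z$, demands for product $j$ arrive at rate
$\lambda_j(z)$ and are processed at rate $\mu_j(z)$. A demand that finds the server
busy joins the orbit, where each demand for product $j$ retries at rate
$\theta_j(z)$ until it finds the server idle. All of these rates are strictly
positive. A service completion removes one item of the product concerned, and the
stock of product $j$ is raised instantly to $S_j$ when it reaches $s_j$. For $d=1$
this is the model of \cite{CCLA} without server failures.

Let $X_j(t)$ be the number of demands for product $j$ in orbit or in service. Let
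$B(t)$ be the product in service, with $B(t)=0$ when the server is idle. The
transitions of the Markov chain $\Phi=(X,B,Z)$ are listed in Table~\ref{tab:rates}.

\begin{table}[ht]\centering
\begin{tabular}{|l|l|c|l|}\hline
\textbf{From}&\textbf{To}&\textbf{Rate}&\textbf{Event}\\\hline
$(X,0,z)$&$(X+\be_j,j,z)$&$\lambda_j(z)$&New demand admitted\\
$(X,0,z)$&$(X,j,z)$&$X_j\theta_j(z)$&Orbiting demand admitted\\
$(X,i,z)$, $i\ge1$&$(X+\be_j,i,z)$&$\lambda_j(z)$&New demand blocked\\
$(X,i,z)$, $i\ge1$&$(X-\be_i,0,z)$&$\mu_i(z)$&Demand filled\\
$(X,i,z)$, $i\ge0$&$(X,i,z')$&$q_{zz'}$&Change of environment\\\hline
\end{tabular}
\caption{Transitions of $\Phi$; $\be_j$ is the $j$th unit vector.}\label{tab:rates}
\end{table}

The chain $\Phi$ is irreducible. Any two successful retrials are separated by a
service completion, so the expected number of jumps by time $t$ is $O(1+t)$,
uniformly in the initial state. The stock levels count completions modulo
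$S_j-s_j$ and affect no rate. Appending them gives an irreducible chain with
finitely many states over each state of $\Phi$, and hence with the same recurrence
classification. We therefore omit them.

Write $|x|=\sum_jx_j$ for $x\ge0$, and let $\Delta=\{a\in\Rb_+^d:|a|=1\}$. For
$a\in\Delta$, the \emph{saturated chain} describes the server when the orbit is
infinite and has composition $a$. Its states are the pairs $(i,z)$ with
$1\le i\le d$. The environment moves according to $Q$, and at rate $\mu_i(z)$ a
service ends and one of product $j$ begins with probability
\[\pi_j(a,z)=\frac{\theta_j(z)a_j}{\theta(z)\cdot a}.\]
Its generator $\mathcal G_a$ has a single closed class for every $a\in\Delta$.
Hence its stationary law $\nu_a$ is a rational function of $a$ with no poles on
$\Delta$. Define the \emph{throughput} $T$ and the \emph{drift} $F$ by
\[T_j(a)=\sum_z\nu_a(j,z)\mu_j(z),\qquad F(x)=\bar\lambda-T(x/|x|),\qquad
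\bar\lambda=\sum_zp_z\lambda(z).\]
The function $T$ does not depend on the arrival rates. Since $T_j(a)=0$ when
$a_j=0$, solutions of $\dot x=F(x)$ remain in the orthant while $|x|>0$.

An \emph{$N$-path from $x^0$} is a Lipschitz function $x$ from an interval
$[N,t_1]$ to the open orthant such that $x(N)=Nx^0$ and
$\|\dot x-F(x)\|\le t^{-1/4}$ almost everywhere. The next lemma adapts the fluid
method of Rybko and Stolyar \cite{RS} and Dai \cite{Dai}, using a standard
Poisson-equation corrector.

\begin{lemma}\label{lem:fluid}
\begin{enumerate}
\item[(a)] Suppose that there is $t_*<\infty$ such that every solution of
$\dot x=F(x)$ with $x(0)\in\Delta$ reaches $|x|=1/4$ by time $t_*$. Then $\Phi$ is
positive recurrent.
\item[(b)] Suppose that there are a rational interior point $x^0$ of $\Delta$ and
$c>0$ such that, for all large $N$, every $N$-path from $x^0$ satisfies
$\min_jx_j(t)\ge ct$ throughout its domain. Then $\Phi$ is transient.
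\end{enumerate}
\end{lemma}
\begin{proof}
The function $(i,z)\mapsto\lambda(z)-\mu_i(z)\be_i$ has mean $F(a)$ under $\nu_a$.
There is thus an $\Rb^d$-valued function $h(a,i,z)$, smooth in $a\in\Delta$, with
\[\lambda(z)-\mu_i(z)\be_i+\mathcal G_ah(a,i,z)=F(a).\]
Put $\bar h(a,z)=\sum_j\pi_j(a,z)h(a,j,z)$ and
\[k(a,z)=\sum_j\lambda_j(z)\bigl[\be_j+h(a,j,z)-\bar h(a,z)\bigr]
+\sum_{z'}q_{zz'}\bar h(a,z')-F(a).\]
With $a=X/|X|$, define
\[\Psi(X,i,z)=X+h(a,i,z)\quad(i\ge1),\qquad
\Psi(X,0,z)=X+\bar h(a,z)+\frac{k(a,z)}{\theta(z)\cdot X},\]
and set $\Psi=0$ when $X=0$. Let $\mathcal A$ be the generator of $\Phi$. A jump
changes $a$ by $O(1/|X|)$, and in an idle state the retrials contribute exactly
$-k(a,z)$ to $\mathcal A\Psi$. It follows that $\mathcal A\Psi$ is bounded and
that, in busy and idle states alike,
\begin{equation}\label{eq:gen}
\mathcal A\Psi=F(X)+O(1/|X|).
\end{equation}
Let $x(t)=X(0)+\int_0^t\mathcal A\Psi(\Phi(s))\,ds$. Then $X-x$ differs by a
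bounded amount from a martingale whose jumps are bounded and have expected number
$O(1+t)$. By Doob's inequality, uniformly in the initial state,
\begin{equation}\label{eq:doob}
\Eb\sup_{s\le t}\|X(s)-x(s)\|^2=O(1+t).
\end{equation}

(a) Let $|X(0)|=N$, and let $\sigma$ be the minimum of $t_*N$ and the first time
that $|X|\le N/2$. By Eqns.~\eqref{eq:gen} and \eqref{eq:doob}, with probability
$1-O(N^{-1/3})$,
\[X(t)=X(0)+\int_0^tF(X(s))\,ds+O(N^{2/3}),\qquad t\le\sigma.\]
On $\{|x|\ge N/4\}$, the function $F$ has Lipschitz constant $O(1/N)$. By scaling,
the exact solution from $X(0)$ reaches $|x|=N/4$ by time $t_*N$. Gronwall's
inequality therefore gives $|X(\sigma)|\le N/2$ on this event, for large $N$.
In any case, $|X(\sigma)|$ is at most $N$ plus the number of arrivals by time
$t_*N$, whose second moment is $O(N^2)$. Thus, for all $N$ greater than some $N_0$,
\[\Eb|X(\sigma)|\le\tfrac34N\le N-\frac{\Eb\sigma}{4t_*}.\]
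Iterating this inequality shows that the finite set $\{|X|\le N_0\}$ has finite
mean hitting time from every state. Each state has finitely many successors, so
$\Phi$ is positive recurrent.

(b) Take $N$ large with $Nx^0$ integral, and start $X$ and $x$ at time $N$ from
$Nx^0$. Applying Eqn.~\eqref{eq:doob} on dyadic intervals shows that, with
probability $1-O(N^{-1/3})$, we have $\|X(t)-x(t)\|\le t^{2/3}$ for all $t\ge N$.
On this event, as long as $\min_jx_j(t)\ge ct/2$, Eqn.~\eqref{eq:gen} gives
$\|\dot x-F(x)\|=O(t^{-1/3})\le t^{-1/4}$. Hence $x$ is an $N$-path up to that
time, and in fact $\min_jx_j(t)\ge ct$. By continuity this holds forever. So
$|X(t)|\to\infty$ with positive probability.
\end{proof}

\section{Attainable Throughput Functions}\label{sec:real}

Let $n\ge2$ and $d=n+3$. We call the products $1,\dots,n$ \emph{primary} and the
other three \emph{auxiliary}. Put
\[x_\bullet=x_1+\dots+x_n,\qquad u(x)=\frac{(x_1,\dots,x_n)}{x_\bullet},\qquad
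D(x)=\Bigl(x_j-\frac1d\sum_ix_i\Bigr)_{j>n}.\]
The linear map $D$ has norm at most one. A form (homogeneous polynomial) is called
\emph{positive} if every monomial of its degree has a positive rational
coefficient.

\begin{thm}\label{thm:real}
Let $f_1,\dots,f_n$ be positive forms in $u_1,\dots,u_n$ of a common degree
$K-1\ge1$. Let $G=\sum_{j\le n}u_jf_j$, put $f_j=G$ for $j>n$, and define
\[T^*_j(a)=a_jf_j(u(a)),\qquad C^*=3d\sum_{j=1}^df_j(1,\dots,1).\]
For any rationals $\delta\in(0,1/d)$ and $\varepsilon>0$, one can compute an
irreducible rational generator $Q$ and positive rational rates $\mu_j(z)$,
$\theta_j(z)$ whose throughput satisfies
\begin{align}
T_j(a)&\le C^*a_j+\varepsilon &&\text{for all }a\in\Delta\text{ and all }j,
\label{eq:upper}\\
\|T(a)-T^*(a)\|&\le\varepsilon\|D(a)\| &&\text{for all }a\in\Delta\text{ with }
\min_ja_j\ge\delta.\label{eq:exact}
\end{align}
\end{thm}

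The idea is to use the identity of the product in service as a memory cell. The
environment overwrites the cell selectively by serving some products quickly and
others slowly. With finite positive rates, each such operation is only approximate.
We arrange that all of the errors lie in one finite-dimensional space, where they
can be cancelled exactly.

\begin{proof}
\emph{Steps.} A step is a pair $(m,\beta)$ of positive $d$-vectors. It stands for
an environment state with exit rate $q$, to be chosen later, and with
\[\mu_j=qm_j,\qquad\theta_j=\beta_j(1+m_j).\]
Consider the saturated chain during one visit to this state. A service of product
$j$ outlasts the visit with probability $1/(1+m_j)$. Thus a newly started service
is of product $j$ and outlasts the visit with probability
$\beta_ja_j/(\theta\cdot a)$. Given that the initial service ends, the number of
new services is therefore geometric with mean $(\theta\cdot a)/(\beta\cdot a)$.
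Let $\nu$ be the law of the product in service when the step begins, and put
\[\psi=\sum_i\nu_i\frac{m_i}{1+m_i},\qquad b_j=\frac{\beta_ja_j}{\beta\cdot a}.\]
Then the law $\nu'$ at the end of the step, and the expected number of services of
product $j$ started during it, are respectively
\begin{equation}\label{eq:step}
\nu'_j=\frac{\nu_j}{1+m_j}+\psi b_j\qquad\text{and}\qquad\psi\,(1+m_j)\,b_j.
\end{equation}

Fix an auxiliary product $o$ and a large integer $\ell$. We use the following steps.
\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
\textbf{Step}&$m$ (unlisted entries equal $\ell$)&$\beta$\\\hline
$\mathrm{Keep}(c)$&$m_c=1/\ell$&$1$ at $o$, and $1/\ell$ elsewhere\\
$\mathrm{Draw}$&$m_o=1/\ell$&$1$ at primary products, $1/\ell$ elsewhere\\
$\mathrm{Pay}(j)$&$m_o=1/\ell,\ m_j=\ell^2$&$1$ everywhere\\
$\mathrm{Pay}(j,c)$&$m_o=m_c=1/\ell,\ m_j=\ell^2$&$1$ everywhere\\\hline
\end{tabular}
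\end{center}
As $\ell\to\infty$, the step $\mathrm{Keep}(c)$ replaces every product other than
$c$ by $o$, and $\mathrm{Draw}$ replaces every product other than $o$ by a sample
from $u=u(a)$. A Pay step starts about $\ell^2a_j$ services of product $j$ on
average, unless the product in service is $o$ (or $c$).

\emph{Branches.} A branch is a finite sequence of steps. For each ordered pair
$(i,j)$ of products, choose an auxiliary $o\notin\{i,j\}$. For a monomial
$M=u_{c_1}\cdots u_{c_r}$, let $[i,M]$ denote the sequence
\[\mathrm{Keep}(i),\ \mathrm{Draw},\ \mathrm{Keep}(c_1),\ \dots,\
\mathrm{Draw},\ \mathrm{Keep}(c_r).\]
We use all branches of the following three kinds, each with an associated
polynomial.
\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
\textbf{Conditions}&\textbf{Branch}&\textbf{Polynomial}\\\hline
$j>n$, $\deg M=K$&$[i,M],\ \mathrm{Pay}(j)$&$M$\\
$j\le n$, $\deg M=K-1$&$[i,M],\ \mathrm{Draw},\ \mathrm{Pay}(j)$&$M$\\
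$j,c\le n$, $c\ne j$, $\deg M=K-1$&$[i,M],\ \mathrm{Draw},\ \mathrm{Pay}(j,c)$
&$M\,(1-u_c)$\\\hline
\end{tabular}
\end{center}
For a branch $v$, let $N_v^\ell(a)$ be the $d\times d$ matrix whose $(i',j')$ entry
is $\ell^{-2}$ times the expected number of services of $j'$ started during $v$,
given that $i'$ is initially in service. By Eqn.~\eqref{eq:step}, $N_v^\ell$
converges in $C^1$, on compact subsets of the interior of $\Delta$, to a matrix
$N_v^\infty$. The only nonzero entry of $N_v^\infty$ is in position $(i,j)$, and it
equals $a_j$ times the polynomial of $v$. Moreover, on all of $\Delta$,
\begin{equation}\label{eq:crude}
[N_v^\ell(a)]_{i'j'}\le(1+\ell^{-2})\,a_{j'}+(2K+2)(1+\ell)\ell^{-2}.
\end{equation}

\emph{A finite-dimensional space.} On the slice $\Delta_0=\{a\in\Delta:D(a)=0\}$,
let $\mathcal W$ be the space of matrix functions whose $(i',j')$ entry is
$a_{j'}$ times a polynomial in $u$ of degree at most $K$. We claim that
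$N_v^\ell|_{\Delta_0}\in\mathcal W$ for every finite $\ell$.

In every step, $\beta$ is constant on the primary products. So $\beta\cdot a$ is
constant on $\Delta_0$, and $b_j$ is a constant multiple of $a_j$. Thus $b_j$ has
degree one in $u$ for primary $j$ and degree zero for auxiliary $j$. Call a step
\emph{selective} if it is not the first of its branch and $m$ is not constant on
the primary products. Each branch has at most $K$ selective steps. We show by
induction that, once $r$ selective steps have occurred,
\[\deg\nu_j\le r\quad(j>n),\qquad \deg\nu_j\le r+1\quad(j\le n).\]
In the first step $\psi$ is constant, which gives these bounds with $r=0$. In a
later nonselective step, $\psi$ depends on the primary coordinates of $\nu$ only
through their sum $1-\sum_{j>n}\nu_j$. Hence $\deg\psi\le r$ and the bounds
persist. In a selective step $\deg\psi\le r+1$, and the bounds hold afterwards with
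$r+1$. So $\deg\psi\le K$ in every step, and Eqn.~\eqref{eq:step} proves the claim.

\emph{Weights.} The matrices $N_v^\infty$ span $\mathcal W$. Indeed, since
$|u|=1$, polynomials of degree at most $K$ are spanned by the monomials of degree
$K$. For auxiliary $j$ these are all available. For primary $j$, differences of the
available polynomials give $Mu_c$ for $c\ne j$, and then
$Mu_j=M-\sum_{c\ne j}Mu_c$.

Let $N^*$ be the matrix all of whose rows equal $T^*$. We write it as
$\sum_vw_vN_v^\infty$ with every $w_v$ positive and rational. For the first kind of
branch, use the coefficients of $G$. For the third kind, use $\varepsilon'$ times
the coefficient of $M$ in $|u|^{K-1}$. For the second kind, use the coefficients of
\[f_j-\varepsilon'|u|^{K-2}\sum_{c\le n,\ c\ne j}(|u|-u_c).\]
For a small rational $\varepsilon'>0$, all of these weights are positive and
$\sum_vw_v\le\frac23C^*$.

Choose a basis of $\mathcal W$ among the $N_v^\infty$. For large $\ell$ the
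corresponding $N_v^\ell$ also form a basis. By adjusting only their weights, we
obtain positive rationals $w_v^\ell\to w_v$ such that
\[N^\ell:=\sum_vw_v^\ell N_v^\ell\quad\text{equals }N^*\text{ on }\Delta_0.\]

\emph{The environment.} The environment has one state for each position in each
branch. It runs through a branch and then begins branch $v$ with probability
$w_v^\ell/\sum_{v'}w_{v'}^\ell$. Choose the common exit rate $q$ so that the mean
duration of one such cycle is $\ell^2/\sum_vw_v^\ell$. In the long run, services
start and end at the same rate. Hence $T(a)$ is the average of the rows of
$N^\ell(a)$ under the stationary law of the product in service at the start of a
cycle.

For large $\ell$, Eqn.~\eqref{eq:upper} now follows from Eqn.~\eqref{eq:crude}. If
$\min_ja_j\ge\delta$, let $a'\in\Delta_0$ satisfy $u(a')=u(a)$. Then
$\|a-a'\|\le3\|D(a)\|$, and the segment from $a$ to $a'$ lies in
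$\{\min_ja_j\ge\delta/3\}$. On this set $N^\ell-N^*\to0$ in $C^1$, and
$N^\ell-N^*$ vanishes at $a'$. This gives Eqn.~\eqref{eq:exact} for large $\ell$.

Finally, for each $\ell$ both inequalities are first-order statements over the
reals with rational coefficients, and so are decidable (Tarski \cite{Tarski}). A
suitable $\ell$ is found by search.
\end{proof}

\section{System Stability}\label{sec:stab}

\begin{thm}\label{thm:main}
There is an algorithm that, given a two-counter machine $\cM$ and an integer
$\Lambda\ge1$, produces a finite irreducible rational generator $Q$ and positive
rational service and retrial rates for $d=23$ products with the following property.
For every $\lambda\in[1,\Lambda]$, the system with $\lambda_j(z)=\lambda$ for all
$j$ and $z$ is positive recurrent if $\cM$ halts, and is transient if $\cM$ does
not halt. In particular, both recurrence and positive recurrence are undecidable
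for 23-product systems with positive rational rates.
\end{thm}

\begin{proof}
\emph{Construction.} Take $P$, $\kappa$ and $L$ from Lemma~\ref{lem:field}. Let
$n=20$, put $P_{20}=0$, and define
\[Y(x)=(x_1-x_{20},\dots,x_{19}-x_{20}).\]
The vector $Y$ will carry the computation, and the common demand rate cancels from
its drift. Choose an integer $H>20^{19}(d\Lambda+2)$ so large that the forms
$H|u|^\kappa-P_j(Y(u))$ are positive. For a rational $\gamma\in(0,1]$, let
\[f_j(u)=\gamma|u|^{\kappa+19}+\bigl(H|u|^\kappa-P_j(Y(u))\bigr)
\prod_{i\le20,\ i\ne j}u_i,\qquad j\le20.\]
These are positive forms. On the simplex $|u|=1$, the function $G-\gamma$ is
nonnegative and independent of $\gamma$, and it equals $20^{-19}H$ where $Y(u)=0$.
We may therefore compute a rational $r\in(0,1/4]$, independent of $\gamma$, such
that $G(u)>d\Lambda+2$ whenever $\|Y(u)\|\le r$. Let $C^*$ be the constant of
Theorem~\ref{thm:real} for $\gamma=1$, which bounds its value for smaller $\gamma$.
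Now set
\[\delta=\frac1{4(C^*+d\Lambda)},\qquad r_1=\delta r,\qquad
h_0=\delta^{21}r_1^\kappa,\qquad\gamma=\frac{h_0}5,\qquad
\varepsilon=\frac\gamma2,\]
and take the system supplied by Theorem~\ref{thm:real}.

\emph{Fluid equations.} Fix $\lambda\in[1,\Lambda]$, and let
$\cC=\{x\ne0:x_j\ge\delta|x|\text{ for all }j\}$. By Eqn.~\eqref{eq:upper}, a
solution of $\dot x=F(x)$ satisfies
\begin{equation}\label{eq:cone}
\frac d{dt}\bigl(x_j-\delta|x|\bigr)\ge1-\varepsilon-\delta(C^*+d\Lambda)\ge\frac14
\qquad\text{whenever }x_j\le\delta|x|.
\end{equation}
For $N$-paths with $N$ large, the same holds with $1/8$ in place of $1/4$. Since
$x_\bullet\ge\delta|x|$ in $\cC$, the choice of $r$ gives
\begin{equation}\label{eq:drain}
G(u)>d\Lambda+2\qquad\text{if }x\in\cC\text{ and }\|Y\|\le r_1|x|.
\end{equation}
For a path in $\cC$, write $\dot x=\bar\lambda-T^*(x/|x|)+\eta$. By
Eqn.~\eqref{eq:exact},
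\[\|\eta\|\le\varepsilon\|D\|/|x|+\|\dot x-F(x)\|,\]
where $D=D(x)$. Since $|T^*|=G$ and $D(T^*)=GD/|x|$, we obtain, almost everywhere,
\begin{align}
\frac d{dt}|x|&=23\lambda-G(u)+O(\|\eta\|),\label{eq:total}\\
\frac d{dt}\|D\|&\le-\frac\gamma2\frac{\|D\|}{|x|}+\|\dot x-F(x)\|,\label{eq:dev}\\
\dot Y&=-\gamma\frac Y{|x|}+hP(\omega)+O(\|\eta\|).\label{eq:Y}
\end{align}
In the last equation, which we use only when $Y\ne0$,
\[\omega=\frac Y{\|Y\|},\qquad
h=\frac{x_\bullet}{|x|}\Bigl(\prod_{i\le20}u_i\Bigr)
\Bigl(\frac{\|Y\|}{x_\bullet}\Bigr)^\kappa
\ge\delta^{21}\Bigl(\frac{\|Y\|}{|x|}\Bigr)^\kappa.\]

\emph{The halting case.} Follow a solution of $\dot x=F(x)$ from $\Delta$ until it
reaches $|x|=1/4$. By Eqn.~\eqref{eq:cone}, it lies in $\cC$ from time $1$ onward,
and $|x(1)|\le1+d\Lambda$. Let $V$ be as in Lemma~\ref{lem:field}(a), with
$V(0)=0$, and put
\[U(x)=\max\{V(Y),\,c_0|x|\}+C_1\|D\|,\qquad c_0=r_1\min_\Sb V.\]
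If $V(Y)\le c_0|x|$, then $\|Y\|\le r_1|x|$, and Eqns.~\eqref{eq:drain} and
\eqref{eq:total} give
\[\frac d{dt}|x|\le-2+O(\|D\|/|x|).\]
If $V(Y)\ge c_0|x|$, then $h$ is at least some constant $c'>0$. Since
$\nabla V\cdot Y=V\ge0$, Eqn.~\eqref{eq:Y} gives
\[\frac d{dt}V(Y)\le-c'+O(\|D\|/|x|).\]
By Eqn.~\eqref{eq:dev}, a large $C_1$ absorbs both error terms, so
$\dot U\le-\min\{2c_0,c'\}$ almost everywhere. As $U\ge0$ and $U(x(1))$ is
uniformly bounded, the solution reaches $|x|=1/4$ in bounded time.
Lemma~\ref{lem:fluid}(a) gives positive recurrence.

\emph{The nonhalting case.} Choose a rational $x^0$ with coordinate sum one such
that $D(x^0)=0$, $r_1<\|Y(x^0)\|<2r_1$, and the direction $\omega_0$ of $Y(x^0)$
lies in $O$. Its coordinates are within $4r_1\le\delta$ of $1/d\ge4\delta$, so
$x^0\in\cC$. Choose $\varrho>0$ so that the closed ball of radius $\varrho$ about
$\omega_0$ in $\Sb$ lies in $O$, and let $c_1=\frac12\min\{r_1,h_0\}$.

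Consider an $N$-path from $x^0$ with $N$ large. It stays in $\cC$ by
Eqn.~\eqref{eq:cone}, and $\|D\|\le\frac43t^{3/4}$ by Eqn.~\eqref{eq:dev}. As in
shadowing arguments for stochastic approximation (Bena\"im \cite{Ben}), we pull the
path back along the flow. Put $\tau(t)=\int_N^th/\|Y\|\,ds$. We claim that the
inequalities
\begin{equation}\label{eq:boot}
\|Y\|>c_1t,\qquad\|Y\|>r_1|x|,\qquad\|\phi_{-\tau}(\omega)-\omega_0\|<\varrho,
\end{equation}
which hold at $t=N$, never fail.

Up to the time of a first failure, we have $h\ge h_0$ and, by
Lemma~\ref{lem:field}(b), $g(\omega)\ge12L$. Since $\|Y\|\le5|x|$, we also have
$\|\eta\|=O(t^{-1/4})$ and $\gamma\|Y\|/|x|\le h_0$. The radial and tangential parts
of Eqn.~\eqref{eq:Y} then give
\begin{equation}\label{eq:polar}
\frac d{dt}\|Y\|\ge(12L-2)h\ge10Lh,\qquad
\dot\omega=\dot\tau\,W(\omega)+O(t^{-5/4}),
\end{equation}
with constants independent of $N$ and of the path. Hence $\|Y\|\ge2c_1t$, and the
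first inequality in Eqn.~\eqref{eq:boot} does not fail. Just before a failure of
the second, $|x|$ would be decreasing by Eqns.~\eqref{eq:drain} and
\eqref{eq:total} while $\|Y\|$ is increasing, which is impossible.

For the third, Eqn.~\eqref{eq:polar} gives
$10L\tau\le\log(\|Y(t)\|/\|Y(N)\|)$. As $\|Y(t)\|=O(t)$, it follows that
$e^{L\tau}=O((t/N)^{1/10})$. Consequently,
\[\Bigl\|\frac d{dt}\phi_{-\tau}(\omega)\Bigr\|
=\bigl\|D\phi_{-\tau}\bigl(\dot\omega-\dot\tau W(\omega)\bigr)\bigr\|
=O\bigl((t/N)^{1/10}t^{-5/4}\bigr).\]
The integral of this bound over $[N,\infty)$ is $O(N^{-1/4})$, which is less than
$\varrho$ for large $N$. The claim follows. Therefore
$\min_jx_j\ge\delta|x|\ge\delta c_1t/5$, and Lemma~\ref{lem:fluid}(b) gives
transience.
\end{proof}

A traffic intensity is proportional to the demand rates and separates stable from
unstable systems at the value one. Even a weak form of this separation is impossible
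for a computable quantity.

\begin{cor}\label{cor:main}
Fix $\Gamma\ge1$. There is no function $\rho$, defined on all 23-product systems
with positive rational rates and computable to any requested accuracy, such that
\begin{enumerate}
\item[(i)] multiplying all arrival rates by a positive rational multiplies $\rho$
by the same number;
\item[(ii)] $\rho<1/\Gamma$ implies that $\Phi$ is recurrent; and
\item[(iii)] $\rho>\Gamma$ implies that $\Phi$ is not positive recurrent.
\end{enumerate}
\end{cor}
\begin{proof}
We may take $\Gamma$ to be an integer. Apply Theorem~\ref{thm:main} with
$\Lambda=2\Gamma^2$, and evaluate $\rho$ at $\lambda=1$. If $\cM$ does not halt,
then $\rho\ge1/\Gamma$ by (ii). If $\cM$ halts, then $\Lambda\rho\le\Gamma$ by (i)
and (iii), so $\rho\le1/(2\Gamma)$. An approximation of $\rho$ would thus decide
whether $\cM$ halts.
\end{proof}

In the construction, both the service rates and the retrial rates depend on the
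product. Neither dependence can be dropped from Corollary~\ref{cor:main}.

\begin{thm}\label{thm:closed}
Let $d$ be arbitrary. Suppose that $\theta_j(z)$ is independent of $j$ for every
$z$, or that $\mu_j(z)$ is independent of $j$ for every $z$. Put
\[a^*=\frac{\bar\lambda}{|\bar\lambda|},\qquad
\rho=\frac{|\bar\lambda|}{|T(a^*)|}.\]
Then $\Phi$ is positive recurrent if $\rho<1$ and transient if $\rho>1$.
\end{thm}
\begin{proof}
Let $\sigma(a)=|T(a)|$, which is smooth and positive on $\Delta$. Under the second
hypothesis, $\sigma$ is the constant $\sum_zp_z\mu_1(z)$. Positive recurrence then
follows from Lemma~\ref{lem:fluid}(a). Transience follows from the law of large
numbers for arrivals and potential service completions.

Under the first hypothesis, $\pi_j(a,z)=a_j$, so $T(a)=\sigma(a)a$. Along a solution
of $\dot x=F(x)$, with $a=x/|x|$, the vector $y=x-|x|a^*$ satisfies
$\dot y=-\sigma(a)y/|x|$. Thus $\frac d{dt}\|y\|=-\sigma(a)\|a-a^*\|$. Choose $C$
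larger than both $\mathrm{Lip}(\sigma)/\min\sigma$ and $1/\min_ja_j^*$. Then
\[\frac d{dt}\bigl(|x|+C\|y\|\bigr)\le|\bar\lambda|-\sigma(a^*)
\le\frac d{dt}\bigl(|x|-C\|y\|\bigr).\]
If $\rho<1$, the first inequality verifies the hypothesis of
Lemma~\ref{lem:fluid}(a). If $\rho>1$, take a rational $x^0\in\Delta$ with
$C\|x^0-a^*\|<1$. Along $N$-paths the second inequality holds up to
$O(N^{-1/4})$, and $x_j\ge a_j^*(|x|-C\|y\|)$. Hence Lemma~\ref{lem:fluid}(b)
applies.
\end{proof}

For one product a closed form is also available when the server can fail, but the
expression in \cite[Theorem 2]{CCLA} requires a correction. We have not used it.
For example, take two environment states that alternate at rate one, with failure
rates $(3,1)$, repair rates $(1,3)$, service rates $(6,3)$ and a constant arrival
rate $\lambda$. That expression gives the threshold $\lambda<15/8$. However, the
stationary probabilities of an operational server in the two states are $1/6$ and
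$1/3$. The saturated throughput is therefore $2$, and the drift criterion
\cite{CKO,LW} gives positive recurrence for all $\lambda<2$.

\section{Conclusion}

A Markov-modulated multi-product retrial system has an explicit traffic intensity
if its products share their retrial rates or their service rates. When they share
neither, stability is undecidable, and no traffic intensity can be computed to
within any fixed factor. The negative results carry over to every larger class of
models that contains ours, for instance one that permits, but does not require,
server failures, replenishment delays or several servers.

Three limitations should be noted. The number of products has not been optimized.
The number of environment states is unbounded, so decidability for environments of
a fixed size is not addressed. Finally, Theorem~\ref{thm:main} permits a common
rescaling of the demand rates, but makes no claim about arbitrary perturbations of
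the parameters.

\begin{thebibliography}{99}
\bibitem{AHM} K.~J. Arrow, T.~Harris, and J.~Marschak. Optimal inventory policy.
\emph{Econometrica}, 19:250--272, 1951.
\bibitem{AKL} J.~Artalejo, A.~Krishnamoorthy, and M.~Lopez-Herrero. Numerical
analysis of $(s,S)$ inventory systems with repeated attempts. \emph{Annals of
Operations Research}, 141:67--83, 2006.
\bibitem{Ben} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In
\emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.
\bibitem{Bra} M.~S. Branicky. Universal computation and other capabilities of hybrid
and continuous dynamical systems. \emph{Theoretical Computer Science},
138:67--100, 1995.
\bibitem{CCLA} J.~Cordeiro, Y.-J. Chen, A.~Larrain-Hubach, and M.~Abramson. A
Markov-modulated $(s,S)$ inventory system with repeated calls and blocked demands.
arXiv:2109.12463, 2021.
\bibitem{CKO} J.~Cordeiro, J.~Kharoufeh, and M.~Oxley. On the ergodicity of a class
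of level-dependent quasi-birth-and-death processes. \emph{Advances in Applied
Probability}, 51:1109--1128, 2019.
\bibitem{Dai} J.~G. Dai. On positive Harris recurrence of multiclass queueing
networks: a unified approach via fluid limit models. \emph{Annals of Applied
Probability}, 5:49--77, 1995.
\bibitem{Gam} D.~Gamarnik. On deciding stability of constrained homogeneous random
walks and queueing systems. \emph{Mathematics of Operations Research},
27:272--293, 2002.
\bibitem{GK} D.~Gamarnik and D.~Katz. On deciding stability of multiclass queueing
networks under buffer priority scheduling policies. \emph{Annals of Applied
Probability}, 19:2008--2037, 2009.
\bibitem{GCB} D.~S. Gra\c{c}a, M.~L. Campagnolo, and J.~Buescu. Computability with
polynomial differential equations. \emph{Advances in Applied Mathematics},
40:330--349, 2008.
\bibitem{Hooper} P.~K. Hooper. The undecidability of the Turing machine immortality
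problem. \emph{Journal of Symbolic Logic}, 31:219--234, 1966.
\bibitem{Korda} M.~Korda. Lyapunov stability of polynomial vector fields is
undecidable. arXiv:2609.22058, 2026.
\bibitem{LW} C.~H. Lo and A.~R. Wade. Non-homogeneous random walks on a half strip
with generalized Lamperti drifts. arXiv:1512.04242, 2015.
\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.
\bibitem{Moore} C.~Moore. Generalized shifts: unpredictability and undecidability in
dynamical systems. \emph{Nonlinearity}, 4:199--230, 1991.
\bibitem{MP} E.~Morozov and T.~Phung-Duc. Stability analysis of a multiclass retrial
system with classical retrial policy. \emph{Performance Evaluation},
112:15--26, 2017.
\bibitem{Neuts} M.~F. Neuts. \emph{Matrix-Geometric Solutions in Stochastic Models}.
Johns Hopkins University Press, 1981.
\bibitem{RS} A.~N. Rybko and A.~L. Stolyar. Ergodicity of stochastic processes
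describing the operation of open queueing networks. \emph{Problems of Information
Transmission}, 28:199--220, 1992.
\bibitem{SLL} I.~O. Shevchenko, J.~Liu, and X.~Liu. Global asymptotic stability of
homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and
Geometry}. University of California Press, 1951.
\bibitem{Ush} P.~V. Ushakumari. On $(s,S)$ inventory system with random lead time and
repeated demands. \emph{Journal of Applied Mathematics and Stochastic Analysis},
Article 81508, 2006.
\bibitem{YN} U.~Yechiali and P.~Naor. Queuing problems with heterogeneous arrivals
and service. \emph{Operations Research}, 19:722--734, 1971.
\end{thebibliography}

\section{Appendix}

\noindent\textbf{\emph{Proof of Lemma \ref{lem:field}.}}
Step~1 is a version of Hooper's recursive restarting argument \cite{Hooper}. Step~2
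uses the familiar affine coding of stacks (see Moore \cite{Moore}), and Step~4 uses
clocked targeting equations in the manner of Branicky \cite{Bra} and Gra\c{c}a,
Campagnolo and Buescu \cite{GCB}. In Step~3 the stack operations are performed by
monodromy, so that they remain exact when the control is only approximated by
polynomials. Apart from the symbols in the lemma, notation is local to this
Appendix.

\medskip\noindent\emph{Step 1: a stack machine.}
A stack machine has six stacks over an alphabet $\{1,\dots,J\}$. Certain sextuples
of top symbols are \emph{legal}. At a legal sextuple, each top symbol is replaced
by a finite word, possibly empty, determined by the sextuple. At any other sextuple
the machine stops. We construct a stack machine with two properties.
\begin{enumerate}
\item[(A)] If $\cM$ halts, the lengths of the runs from all sextuples of infinite
words are bounded.
\item[(B)] If $\cM$ does not halt, there is a sextuple of finite words from which the
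run is infinite and never empties a stack.
\end{enumerate}

The top of one stack holds the finite control, which includes the state of $\cM$.
Two stacks hold the counters of $\cM$ in unary above a marker. One stack holds
records and return addresses. The remaining two hold tokens, markers and a special
symbol $\infty$. For either of these, say $U$, let $\#U$ be the number of tokens
above the first other symbol. We set $\#U=\infty$ if that symbol is $\infty$ or does
not exist. Removing a token from a stack whose top is $\infty$ leaves the stack
unchanged. Any operation that meets an unexpected symbol stops the machine.

With $U,V$ denoting the two token stacks in either order, the procedure
$\mathrm{Run}(U,V)$ is as follows.
\begin{enumerate}
\item Push a marker on $V$ and on both counter stacks. Record the state of $\cM$ and
reset it to the initial state.
\item While $\#U>0$: call $\mathrm{Run}(V,U)$; remove a token from $U$ and add one to
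$V$; execute and record one instruction of $\cM$, stopping if $\cM$ has halted.
\item While $\#V>0$: remove a token from $V$; undo and erase the last recorded
instruction; call $\mathrm{Run}(V,U)$; add a token to $U$.
\item Pop the three markers, restore the recorded state of $\cM$, and return,
exchanging the roles of $U$ and $V$.
\end{enumerate}
The \emph{budget} of a call is the initial value of $\#U$. A call of finite budget
makes only calls of smaller budget. By induction, it either stops because $\cM$ has
halted, or returns with all stacks restored. A call of infinite budget makes only
calls of finite budget, and simulates $\cM$ without end unless $\cM$ halts. Starting
with $\infty$ on $U$ gives (B).

Suppose that $\cM$ halts. Then there is $t_0$ such that every call of budget at least
$t_0$, including an infinite one, stops the machine. Assume that some configuration
has an infinite run. Every call issued during this run has budget less than $t_0$
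and returns. Deleting these calls leaves a sequence of activations that were not
opened during the run. Each of them returns, because each pass of line~2 raises
$\#V$, each pass of line~3 lowers it, and each pass makes a call of budget $\#V$.
There are thus infinitely many such returns.

Let $n_k$ be the value of $\#U$ at the $k$th of them. The activation that resumes has
$\#V=n_k$ and stands just after a call in line~2 or line~3. If $n_k\ge1$, its next
call has budget at least $n_k-1$, so $n_k\le t_0$. On the other hand, it first adds a
token to $V$ (in line~2) or to $U$ (in line~3), and it later transfers every token of
$V$ to $U$. Hence $n_{k+1}\ge n_k+1$ for all $k$, a contradiction.

So all runs are finite. The first $t$ moves depend only on the top $t$ symbols of
each stack, and compactness gives (A).

\medskip\noindent\emph{Step 2: affine coding.}
Choose $\beta\le1/(16J)$ that is a positive integer power of $e^{-2\pi}$. On a
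register $\xi\in\Cb$, pushing the symbol $\sigma$ is the map
$\xi\mapsto\sigma+\beta\xi$, and popping it is the inverse map. Number the legal
sextuples $k=1,\dots,k_0$. Let $A_k:\Cb^6\to\Cb^6$ perform the pops and pushes
prescribed at the $k$th sextuple, and let $B_k(r)$ be the closed polydisc of radius
$r$ centered at that sextuple.

Define $\mathrm{word}(\xi)$ to be $\sigma$ followed by
$\mathrm{word}((\xi-\sigma)/\beta)$ if $|\xi-\sigma|\le1/4$ for a symbol $\sigma$,
and to be empty otherwise. If $|\xi|\le1/(4\beta)$, then pushing $\sigma$ prefixes
$\sigma$ to $\mathrm{word}(\xi)$. This bound holds after a pop from $B_k(1/4)$ and is
preserved by pushes. So on $B_k(1/4)$, the map $A_k$ acts on words as the stack
machine does. Finite words may be extended arbitrarily, and (A) gives:
\begin{enumerate}
\item[(A$'$)] If $\cM$ halts, sequences with $\xi^t\in B_{k_t}(1/4)$ and
$\xi^{t+1}=A_{k_t}\xi^t$ have bounded length.
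\end{enumerate}
Code a nonempty word $\sigma_1\cdots\sigma_r$ by any of the points
$\sum_i\beta^{i-1}\sigma_i+\beta^r\xi$ with $|\xi|<1$. They all lie within $1/8$ of
$\sigma_1$. Hence (B) gives:
\begin{enumerate}
\item[(B$'$)] If $\cM$ does not halt, a nonempty open set of points $\xi^0$ generate
infinite sequences with $\xi^t\in B_{k_t}(1/8)$ and $\xi^{t+1}=A_{k_t}\xi^t$.
\end{enumerate}

\medskip\noindent\emph{Step 3: monodromy.}
With $\mathrm i=\sqrt{-1}$, consider the holomorphic linear system
\begin{equation}\label{eq:fuchs}
\frac{d\zeta_l}{dw}=\frac{\mathrm i\,\zeta_l}{w-l}+\frac1{w+l},\qquad l=1,\dots,6.
\end{equation}
Transport of $\zeta$ along a path that avoids $\pm1,\dots,\pm6$ is an affine map,
which depends only on the homotopy class of the path. Use the base point
$w=\mathrm i$ and loops that go straight toward one pole, circle it once
counterclockwise, and return. By variation of constants,
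\[\zeta_l=(w-l)^{\mathrm i}\Bigl(\text{const}
+\int\frac{(w-l)^{-\mathrm i}}{w+l}\,dw\Bigr).\]
Thus the loop about $l$ acts on $\zeta_l$ by an affine map with multiplier
$e^{-2\pi}$. By the residue theorem, the loop about $-l$ acts on $\zeta_l$ by a
nonzero translation. Both loops fix the other coordinates.

In a computable affine coordinate $\xi_l$ on the $\zeta_l$-plane, these two maps are
$\xi_l\mapsto e^{-2\pi}\xi_l$ and $\xi_l\mapsto\xi_l+1$. We interpret $A_k$ and
$B_k(r)$ in these coordinates. Each $A_k$ is then the transport along a computable
polygonal loop $\Gamma_k:[0,2\pi]\to\Cb$. We parametrize it to be Lipschitz and equal
to $\mathrm i$ outside $[4,5]$. When $w$ is near $\mathrm i$, let $\hat\zeta$ denote
the transport of $\zeta$ along the segment from $w$ to $\mathrm i$.

\medskip\noindent\emph{Step 4: the control.}
On $\Cb\times\Rb\times\Cb\times\Cb^6=\Rb^{17}$, consider
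\begin{equation}\label{eq:control}
\begin{aligned}
\dot c&=\mathrm ic,&\dot m&=R\,\bigl(\alpha(c,m,\zeta)-m\bigr),\\
\dot w&=R\,\bigl(\psi(c,m)-w\bigr),\qquad&
\dot\zeta_l&=\Bigl(\frac{\mathrm i\,\zeta_l}{w-l}+\frac1{w+l}\Bigr)\dot w.
\end{aligned}
\end{equation}
The integer $R$ and the polynomials $\alpha,\psi$ in the real coordinates are chosen
below. We measure time by the clock $t=\arg c$.

Let $\cK$ be the compact set of all points $(e^{\mathrm it},m,\Gamma_k(t),\zeta)$,
with $1\le k\le k_0$ and $0\le t\le2\pi$, such that
\begin{itemize}
\item $\zeta$ is the transport along $\Gamma_k|_{[0,t]}$ of a point of $B_k(1/8)$;
\item $m\in[0,k_0+1]$ if $t\le2$, and $m=k$ if $t>2$.
\end{itemize}
Let $\cK_r$ be its closed $r$-neighborhood. We fix a small rational $\rho>0$,
depending only on the loops and on Eqn.~\eqref{eq:fuchs}, so that $\cK_{3\rho}$
avoids the poles and the following argument applies.

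Suppose that a solution stays in $\cK_{3\rho}$ for $3\le t\le3+2\pi$. On $[3,6]$,
the variable $m$ is within $3\rho$ of an integer $k$, which is constant by
continuity. Hence $\hat\zeta(3)\in B_k(1/4)$, and $w(t)$ is within $O(\rho)$ of
$\Gamma_k(t)$ on $[3,6]$. On $[6,3+2\pi]$, it is within $3\rho$ of $\mathrm i$. The
path of $w$, closed by segments to $\mathrm i$, is therefore homotopic to
$\Gamma_k$, and
\[\hat\zeta(3+2\pi)=A_k\hat\zeta(3)\quad\text{exactly.}\]
By (A$'$), for any choice of $R$, $\alpha$ and $\psi$, we have:
\begin{enumerate}
\item[(A$''$)] If $\cM$ halts, solutions of Eqn.~\eqref{eq:control} leave
$\cK_{3\rho}$ within a uniformly bounded time.
\end{enumerate}

Choose Lipschitz functions $\mathrm{read}(\zeta)$ and $\mathrm{round}(m)$, with values
in $[1,k_0]$, that equal $k$ on $B_k(1/4)$ and on $[k-\frac14,k+\frac14]$
respectively. Choose a $2\pi$-periodic Lipschitz function $\chi$, with values in
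$[0,1]$, that equals $1$ on $[1,2]$ and $0$ on $[3,2\pi]$. Put
\[\alpha_0=\chi(t)\,\mathrm{read}(\zeta)+(1-\chi(t))\,\mathrm{round}(m).\]
By linear interpolation in $m$, choose a Lipschitz function $\psi_0(t,m)$ that equals
$\Gamma_k(t)$ when $|m-k|\le1/4$, and equals $\mathrm i$ for all $m$ when
$t\notin[4,5]$. For a small $\delta>0$, let $\alpha$ and $\psi$ be rational
polynomials within $\delta$ of $\alpha_0$ and $\psi_0$ on $\cK_{3\rho}$. Take $R$ so
large that $(k_0+1)e^{-R}\le\delta$ and $R\delta\ge\max_k\mathrm{Lip}(\Gamma_k)$.

Start at a time $t\in[0,1)$ with
\begin{equation}\label{eq:start}
\bigl||c|-1\bigr|\le\delta,\qquad m\in[0,k_0+1],\qquad|w-\mathrm i|\le2\delta,\qquad
\hat\zeta\in B_k(1/8).
\end{equation}
As long as the solution remains in $\cK_{3\rho}$, the following statements hold in
turn.
\begin{itemize}
\item Up to $t=4$, we have $|w-\mathrm i|\le2\delta$, so $\hat\zeta$ is constant and
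$\mathrm{read}(\zeta)=k$.
\item The variable $m$ stays in $[0,k_0+1]$. Since $\alpha_0=k$ on $[1,2]$, we have
$|m(2)-k|\le2\delta$.
\item On $[2,2\pi]$, we have $\alpha_0=k$ whenever $|m-k|\le1/4$, so
$|m-k|\le2\delta$ persists.
\item Hence $\psi_0=\Gamma_k(t)$ throughout, and $|w-\Gamma_k(t)|\le2\delta$ persists
by the choice of $R$.
\item By homotopy invariance, $\zeta(t)$ is within $O(\delta)$ of the transport of the
initial $\hat\zeta$ along $\Gamma_k|_{[0,t]}$, with a constant independent of $R$.
\end{itemize}
If $\delta$ is small enough relative to $\rho$, the solution thus stays in
$\cK_\rho$ until $t=2\pi$. At that time the first three conditions of
Eqn.~\eqref{eq:start} hold again, and $\hat\zeta$ has been replaced by
$A_k\hat\zeta$. By (B$'$), we have:
\begin{enumerate}
\item[(B$''$)] If $\cM$ does not halt, the solutions of Eqn.~\eqref{eq:control} from
a nonempty open set stay in $\cK_\rho$ forever.
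\end{enumerate}

\medskip\noindent\emph{Step 5: preventing returns.}
Let $v_0$ be a rational bound for the speed of Eqn.~\eqref{eq:control} on
$\cK_{3\rho}$. Let $b$ be the square of a rational polynomial, with $b\le1/4$ on
$\cK_\rho$ and $b\ge1+3v_0/\rho$ on $\cK_{3\rho}\setminus\cK_{2\rho}$. Append the
equation
\[\dot s=s^2-s+b,\]
and put
\[E_0=\cK_\rho\times[0,\tfrac12],\qquad E_1=\cK_{2\rho}\times[-1,1],\qquad
E_2=\cK_{3\rho}\times[-2,2].\]
If $\cM$ does not halt, the solutions in (B$''$) with $0<s(0)<1/2$ stay in $E_0$.

If $\cM$ halts, a solution from $E_1$ leaves $E_2$ in bounded time, by (A$''$). The
inequality $s\ge-1$ is preserved. Crossing $\cK_{3\rho}\setminus\cK_{2\rho}$ takes
time at least $\rho/v_0$, and so would raise $s$ by more than $3$. The solution
therefore leaves $E_2$ through $s=2$. Since $\dot s\ge0$ whenever $s\ge1$, it never
returns to $E_1$.

Multiply the whole field by $\prod_l|w^2-l^2|^2$. This gives a polynomial field $f$
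on $\Rb^{18}$ with rational coefficients. The factor is nonnegative everywhere, and
is bounded above and away from zero on $E_2$. Both conclusions therefore hold for
$f$.

\medskip\noindent\emph{Step 6: homogenization.}
For an odd integer $e>\deg f$, define on $\Rb\times\Rb^{18}$
\[\tilde f(y_0,y)=\bigl(0,\ y_0^ef(y/y_0)\bigr),\qquad
W(\omega)=\tilde f(\omega)-\bigl(\tilde f(\omega)\cdot\omega\bigr)\omega.\]
The odd polynomial field $W$ is tangent to $\Sb$ and vanishes on the equator
$y_0=0$. In the chart $v=y/y_0$ on either open hemisphere, its flow is
$\dot v=y_0^{e-1}f(v)$, which is a positive time change of the flow of $f$. Let
$\tilde E_i\subset\Sb$ be the preimage of $E_i$ under the chart. Let $L\ge1$ be an
integer bound for $\|DW\|$ on $\Sb$, so that $\|D\phi_\tau\|\le e^{L|\tau|}$.

The set $\tilde E_0$ lies in the interior of $\tilde E_1$, and both are symmetric
about the origin. There is thus an even rational polynomial $g$ with
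\[g\ge12L\ \text{ on }\tilde E_0,\qquad g\le-1\ \text{ on }\Sb\setminus\tilde E_1.\]
Every homogeneous component of $W(\omega)+g(\omega)\omega$ has odd degree.
Multiplying the components by suitable powers of $\|\omega\|^2$ gives a homogeneous
map $P$ with the same values on $\Sb$. Assertion (b) now follows from Step~5.

If $\cM$ halts, Step~5 shows that each orbit of $\phi$ spends a uniformly bounded
total time in $\tilde E_1$. Hence there is $\tau_*$ such that
$\int_0^{\tau_*}g(\phi_\tau(\omega))\,d\tau\le-\log2$ for all $\omega\in\Sb$. Let
$\Theta_\tau$ be the flow of $\|Y\|^{1-\kappa}P(Y)$ on $\Rb^{19}\setminus\{0\}$.
It commutes with positive scalings, and $\|\Theta_{\tau_*}(Y)\|\le\|Y\|/2$. The
function
\[V(Y)=2\int_0^{\tau_*}\|\Theta_\tau(Y)\|\,d\tau\]
is smooth, positive and homogeneous of degree one. On $\Sb$ it satisfies
$\nabla V\cdot P=2(\|\Theta_{\tau_*}(\omega)\|-1)\le-1$. This proves (a).

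It remains to note that the construction is effective. The loops, transports,
compact sets and Lipschitz functions above are computable from $\cM$, together with
bounds for all constants that enter the choices of $\rho$, $\delta$, $R$, $v_0$ and
$L$. The required rational polynomials can then be obtained from Bernstein
approximations on a cube. The bound in (A), the time $\tau_*$ and the function $V$
are used only in the analysis. \qed

\end{document}
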